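# Regularized Semi-Discrete Optimal Transport: Hardness, a Dichotomy and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing the optimal transport distance between the Lebesgue measure on the unit hypercube and a discrete measure is #P-hard, and the customary response is to add an $f$-divergence regularizer. We ask whether regularization actually removes the hardness. For the squared Euclidean cost, we answer this question for every divergence generator that is analytic and has positive curvature at $1$. If the generator is quadratic near $1$, then the problem has a closed-form solution for large regularization weights. In every other case it remains #P-hard for each fixed weight, however large, even if the discrete measure is uniform and its atoms lie arbitrarily close to the center of the hypercube. In particular, entropic regularization does not remove the hardness. For the exceptional $\chi^2$-divergence we locate the exact threshold at which the closed form gives way to #P-hardness. When the number of atoms is bounded, the roles are reversed: the $\chi^2$-regularized problem is hard beyond the threshold with only two atoms, whereas the entropic problem can be solved in polynomial time.

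## 1. Introduction

Optimal transport distances between a continuous and a discrete probability measure are provably difficult to evaluate in high dimensions. Taşkesen et al. (2023) establish #P-hardness when the continuous measure is uniform on a hypercube and the discrete measure has two atoms. Their reduction starts from the volume of a knapsack polytope (Dyer and Frieze, 1988). Taşkesen et al. (2022) prove a similar result for discrete measures with independent marginals, and Altschuler and Boix-Adserà (2021, 2022) show that multi-marginal transport and barycenter problems are NP-hard.

The standard remedy is *regularization*. Popular choices include the relative entropy (Cuturi, 2013; Genevay et al., 2016), the $\chi^2$-divergence (Blondel et al., 2018; Nutz, 2024) and the Tsallis divergences (Muzellec et al., 2017). Taşkesen et al. (2023) derive these regularizers from discrete choice models with ambiguous disturbances, and they solve the resulting smooth problems by stochastic gradient descent. Recent work on general regularizers provides sample complexity bounds (González-Sanz et al., 2026) and asymptotics for small weights (Cardoso-Perelló et al., 2026).

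These two lines of research measure complexity on different scales. The hardness results exclude algorithms that are polynomial in $\log(1/\varepsilon)$, where $\varepsilon$ is the accuracy. The stochastic algorithms are polynomial in $1/\varepsilon$, and such guarantees are available without regularization, too. It therefore remains unclear whether smoothing overcomes the obstacle that motivates it. Hardness is trivially inherited when the regularization weight is exponentially small. For a fixed weight, however, the existing reductions can break down, because they exploit the kink of the $c$-transform. To our knowledge, the complexity of this regime has not been determined for any of the above regularizers.

Related hardness results in *numerical integration* concern powers of quadratic forms (Baldoni et al., 2011), absolute moments of quadratic polynomials on the Boolean cube (De et al., 2013) and ReLU networks (Feischl et al., 2025). There, the integrand is explicit and has a high degree or a kink. In our setting it is analytic, nearly flat and defined only implicitly through the marginal constraints. We use the interpolation method of Valiant (1979) and, like De et al. (2013), reduce from counting maximum cuts. Hardness results for averages in the Ising model, which are close in spirit to Appendix A, are due to Sinclair and Srivastava (2012).

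Our results are as follows.

i. We prove a dichotomy for all generators that are analytic with positive curvature at $1$. Sufficiently strong regularization yields a closed form if the generator is quadratic near $1$. Otherwise, the problem stays #P-hard no matter how strongly it is regularized.

ii. We show that the $\chi^2$-regularized problem has a sharp threshold. It has a closed form if all atoms are within $\ell_1$-distance $2\lambda$ of their mean, where $\lambda$ is the regularization weight. It becomes #P-hard if $2$ is replaced with any larger constant.

iii. We show that the entropic problem is tractable for any fixed number of atoms. Entropic regularization thus removes the hardness of the known two-atom instances, and the hardness in (i) has a different origin.

Section 2 states the dichotomy, Section 3 proves its hardness part, and Section 4 studies problems with few atoms.

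**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $s_+=\max\{s,0\}$, and $\Pi(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$. The uniform distributions on $[-1,1]^d$ and $\{-1,1\}^d$ are $\sigma_d$ and $\mathcal R$, respectively. The coefficient of a monomial $M$ in a power series $g$ is $[M]g$. Hardness refers to polynomial-time Turing reductions.

## 2. Hardness of Computing Regularized Optimal Transport Distances

Let $\mu$ be the Lebesgue measure on $[0,1]^d$. Let $\nu=\sum_{i=1}^N\nu_i\delta_{y_i}$ be a probability measure on $\mathbb R^d$ with $\nu_i>0$, mean $\bar y$ and variance $\operatorname{var}(\nu)=\sum_i\nu_i\|y_i-\bar y\|^2$. For $\lambda>0$ we study

$$
W_{f,\lambda}(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\ \mathbb E_\pi\big[\|x-y\|^2\big]+\lambda D_f(\pi\,\|\,\mu\otimes\nu),\tag{1}
$$

where $D_f(\pi\|\rho)=\int f(\mathrm d\pi/\mathrm d\rho)\,\mathrm d\rho$. This is the smooth optimal transport problem of Taşkesen et al. (2023, Theorem 3.7) with reference weights $\eta=\nu$.

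**Assumption 2.1 (Regular generator).** The function $f:\mathbb R_+\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous with $f(1)=0$. It is real analytic near $1$, and $f''(1)>0$.

We measure the transportation cost relative to the regularizer by the *interaction strength*

$$
\varrho=\max_{i}\|y_i-\bar y\|_1/\lambda .
$$

For fixed $f$ and $r>0$, we consider the following problem.

> $\mathrm{OT}(f,r)$. Given rational $\nu$ and $\lambda$ with $\varrho\le r$ and an integer $L$ in unary, compute $W_{f,\lambda}(\mu,\nu)$ to within $2^{-L}$.

The cost of the product coupling is the explicit number $C(\nu)=d/12+\sum_i\nu_i\|y_i-\frac12\mathbf 1\|^2$.

**Theorem 2.2 (Dichotomy).** Suppose that Assumption 2.1 holds.

(i) If $f$ is a quadratic polynomial near $1$, then there is $r_f>0$ such that
$$
W_{f,\lambda}(\mu,\nu)=C(\nu)-\frac{\operatorname{var}(\nu)}{6f''(1)\lambda}\qquad\text{whenever }\varrho\le r_f .
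$$

(ii) Otherwise, $\mathrm{OT}(f,r)$ is #P-hard for every $r>0$. This holds even if $\lambda$ is any fixed positive rational and $\nu$ is uniform on distinct points in a fixed, arbitrarily small neighborhood of the center of $[0,1]^d$.

Assertion (i) is elementary. A related observation in dimension one appears in González-Sanz and Nutz (2024). The substance of the theorem is assertion (ii). As $\nu$ is uniform there, it does not matter whether the reference weights are chosen to be uniform or equal to $\nu$.

**Example 2.3 (Standard regularizers).** Assertion (ii) covers the entropic generator $s\log s$, the Tsallis generators $(s^q-s)/(q-1)$ with $q>0$ and $q\notin\{1,2\}$, and the hyperbolic generator of Taşkesen et al. (2023, Example 3.11). Assertion (i) covers the $\chi^2$-generator $(s-1)^2$. In the language of discrete choice, the marginal generating function is $F=(f')^{-1}$. The exceptional case is thus the one in which $F$ is affine near $f'(1)$, as it is for uniform disturbances.

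Like the unregularized hardness results, Theorem 2.2 concerns exponentially small errors and is compatible with Monte Carlo guarantees. It makes no claim about other costs, about generators that violate Assumption 2.1, or about generators that vary with $N$.

To prepare for the proof, substitute $\xi=2x-\mathbf 1$. As $\|x-y\|^2=\|x\|^2+\|y\|^2-\mathbf 1^\top y-\xi^\top y$, we have

$$
W_{f,\lambda}(\mu,\nu)=C(\nu)-\lambda V(\nu/\lambda),\qquad 
V(\nu)=\sup_{\pi\in\Pi(\sigma_d,\nu)}\mathbb E_\pi[\xi^\top y]-D_f(\pi\|\sigma_d\otimes\nu).\tag{2}
$$

Here $t\nu$ denotes the image of $\nu$ under $y\mapsto ty$. Note that $V$ is invariant under translations of $\nu$.

Subtracting $f'(1)(s-1)$ from $f$ does not change $D_f$, so we assume that $f'(1)=0$. Let $H$ be the local inverse of $p\mapsto f'(1+p)$ at $0$, and let $h$ be its primitive with $h(0)=0$. Both are analytic at $0$. By convexity, all $v$ in some interval $I$ around $0$ satisfy

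$$
h(v)=\max_{p\ge-1}\{vp-f(1+p)\},\quad\text{with maximizer }p=H(v).\tag{3}
$$

Set $a_k=H^{(k)}(0)$. Then $a_0=0$ and $a_1=1/f''(1)>0$. Moreover, $f$ is quadratic near $1$ if and only if $a_k=0$ for all $k\ge2$.

**Lemma 2.4 (Optimality conditions).** Let $v(\xi,y)=\xi^\top y+\alpha(\xi)+\beta(y)$ be continuous with values in $I$. If $\mathbb E_{\xi\sim\sigma_d}[H(v)]=0$ for all $y$ in the support of $\nu$ and $\mathbb E_{y\sim\nu}[H(v)]=0$ for all $\xi$, then $V(\nu)=\mathbb E_{\sigma_d\otimes\nu}[h(v)]$.

*Proof.* Couplings correspond to densities $1+p\ge0$ with respect to $\sigma_d\otimes\nu$ for which both conditional means of $p$ vanish. As $\xi$ is centered, the objective in (2) equals $\mathbb E[pv-f(1+p)]$. By (3), it is at most $\mathbb E[h(v)]$, with equality for the feasible choice $p=H(v)$. ∎

*Proof of Theorem 2.2 (i).* Translate $\nu$ so that $\bar y=0$. If $\varrho$ is small enough, then $v=\xi^\top y/\lambda$ stays in an interval on which (3) holds and $H(v)=a_1v$. Lemma 2.4 yields $V(\nu/\lambda)=a_1\mathbb E[v^2]/2=a_1\operatorname{var}(\nu)/(6\lambda^2)$, and the claim follows from (2). ∎

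## 3. Encoding Graphs in Regularized Transport Problems

To prove Theorem 2.2 (ii), we expand $V$ in powers of the interaction strength. The coefficients are polynomials in the moments of the two marginals, and interpolation lets us evaluate them at objects that are not probability measures. We then construct such an object from a graph, so that the coefficients reveal the cumulants of the graph's Ising Hamiltonian. Finally, we show that these cumulants enter with non-negligible factors unless $f$ is quadratic near $1$.

### 3.1. Expansion for Large Regularization Weights

A *moment functional* is a linear functional on polynomials that maps $1$ to $1$. Its moments of order $j$ are its values on the monomials of degree $j$. No positivity is required.

Let $\mathcal X$ and $\mathcal Y$ be moment functionals acting on $\xi$ and $y$, respectively. We seek a formal power series $v$ in $t$, with coefficients in $\mathbb R[\xi,y]$ and no constant term, such that

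$$
v=t\,\xi^\top y+\alpha(\xi)+\beta(y),\qquad \mathcal XH(v)=0,\qquad\mathcal YH(v)=0.\tag{4}
$$

The operator $\mathcal P=\mathcal X+\mathcal Y-\mathcal X\mathcal Y$ is a projection onto the functions of the form $\alpha(\xi)+\beta(y)$. Its kernel consists of the functions annihilated by both $\mathcal X$ and $\mathcal Y$. With $R(s)=s-H(s)/a_1$, system (4) is thus equivalent to

$$
v=t\,(\mathrm{Id}-\mathcal P)(\xi^\top y)+\mathcal PR(v).\tag{5}
$$

As $R(s)=O(s^2)$, equation (5) determines the coefficients of $v$ recursively and uniquely. Define $V_D(\mathcal X,\mathcal Y)$ through

$$
\mathcal X\mathcal Y h(v)=\sum_{D}V_D(\mathcal X,\mathcal Y)\,t^D .
$$

By induction, in every term of $[t^j]v$ the degree in $\xi$ and the orders of the moments of $\mathcal X$ add up to $j$. The same holds for $y$ and $\mathcal Y$. This yields the following property.

**(P)** $V_D$ is a polynomial in the moments of $\mathcal X$ and $\mathcal Y$. In each of its monomials, the orders of the moments of either functional add up to $D$. In particular, if the moments of order $j$ of one functional are polynomials of degree at most $j$ in some parameters, then $V_D$ has degree at most $D$ in these parameters.

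**Lemma 3.1 (Convergence).** There are $r_0,C_0>0$, depending only on $f$, with the following property. If $\|y_i\|_1\le1$ for all $i$, then $|V_D(\sigma_d,\nu)|\le C_0r_0^{-D}$, and $V(t\nu)=\sum_DV_D(\sigma_d,\nu)t^D$ for all real $t$ with $|t|<r_0$.

*Proof.* Choose $s_0>0$ such that $[-s_0,s_0]\subseteq I$, $H$ is holomorphic near the disc $|s|\le s_0$, and $|R'|\le1/6$ on this disc. Consider the continuous complex functions on $[-1,1]^d\times\operatorname{supp}\nu$ with the supremum norm. On this space we have $\|\mathcal P\|\le3$ and $\|\xi^\top y\|_\infty\le1$.

For complex $t$ with $|t|<r_0=s_0/8$, the right hand side of (5) maps the closed ball of radius $s_0$ into itself and is a $\frac12$-contraction. The iterates started at $0$ are holomorphic in $t$, are real for real $t$, and converge uniformly. The fixed point $v_t$ is therefore holomorphic in $t$, and its Taylor coefficients obey the recursion (5). Lemma 2.4 gives $V(t\nu)=\mathbb E[h(v_t)]$ for real $t$. Cauchy's estimate completes the proof, with $C_0=\max_{|s|\le s_0}|h(s)|$. ∎

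### 3.2. Signed Measures

Fix an oracle for the instances of $\mathrm{OT}(f,r)$ described in Theorem 2.2 (ii). We call a quantity *accessible* if it can be computed to within $2^{-L}$, using this oracle, in time polynomial in $L$ and in the size of its data. Orders such as $D$ are encoded in unary.

We repeatedly use the following fact. Suppose that a polynomial has a bounded number of variables, has degree at most $D$, and is accessible on a rational product grid with $D+1$ points per axis. Then its coefficients and its values at all rational points are accessible. Indeed, they are linear combinations of the grid values with rational weights of polynomial bit length.

**Lemma 3.2 (Accessible coefficients).** Fix $J\in\mathbb N$. Let $\nu^{(1)},\dots,\nu^{(J)}$ be uniform distributions on given lists of rational points, with repetitions allowed. Let $\omega_1,\dots,\omega_J$ be rationals of arbitrary signs that sum to $1$. Then $V_D(\mathcal R,\sum_j\omega_j\nu^{(j)})$ is accessible.

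*Proof.* **Step 1.** We first show that $V_D(\sigma_d,\nu)$ is accessible if $\nu$ is uniform on a list. By (P), we may rescale the points so that $\|y_i\|_1\le1$. For small rational $t>0$, we obtain $V(t\nu)$ from (2) by querying the oracle with the atoms $\frac12\mathbf 1+\lambda ty_i$.

Repeated points are first separated by exponentially small perturbations. To justify this, let the couplings in (2) distinguish the positions in the list. By Jensen's inequality this does not change $V$, and the resulting value is $1$-Lipschitz in the list with respect to the norm $\max_i\|y_i\|_1$.

Now take the $D$-th forward difference of $t\mapsto V(t\nu)$ at $0$ with step $\tau\le r_0/(2D)$, and divide it by $D!\,\tau^D$. By Lemma 3.1, the result differs from $V_D(\sigma_d,\nu)$ by at most $\tau\,2^{O(D\log(D+1))}$. An exponentially small $\tau$ thus suffices.

**Step 2.** Next, we replace $\sigma_d$ with $\mathcal R$. For $l\ge0$, let $\mathcal X_l$ be the law of $2\xi^{(0)}+\xi^{(1)}+\dots+\xi^{(l)}$, where the $\xi^{(j)}\sim\sigma_d$ are independent. Let $\nu'$ be the image of $\nu$ under $y\mapsto(2y,y,\dots,y)\in\mathbb R^{d(l+1)}$. The pairs $(\mathcal X_l,\nu)$ and $(\sigma_{d(l+1)},\nu')$ give rise to the same inner products and hence to the same recursion (5). Thus, $V_D(\mathcal X_l,\nu)$ is accessible by Step 1.

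Under $\mathcal X_l$, the coordinates are independent with moment generating function

$$
\frac{\sinh 2s}{2s}\Big(\frac{\sinh s}{s}\Big)^{l}=\cosh s\,\Big(\frac{\sinh s}{s}\Big)^{l+1}.
$$

The moments of order $j$ are therefore polynomials of degree at most $j$ in $l$, and at $l=-1$ they equal the moments of $\mathcal R$. By (P), we obtain $V_D(\mathcal R,\nu)$ by extrapolating from $l=0,\dots,D$ to $l=-1$.

**Step 3.** By (P), $V_D(\mathcal R,\sum_j\omega_j\nu^{(j)})$ is a polynomial of degree at most $D$ in $\omega_1,\dots,\omega_{J-1}$. Suppose that these weights belong to the grid $\{k/(J(D+1)):k=1,\dots,D+1\}$. Then $\omega_J>0$, and the mixture is uniform on a list of polynomial length because $J$ is fixed. The claim follows from Step 2 by interpolation. ∎

### 3.3. Cumulants of the Ising Hamiltonian

Let $G$ be a loopless multigraph with a nonempty edge multiset $E$. We introduce one coordinate for each vertex and one extra coordinate, and we write $\xi=(\xi_0,z)$ and $y=(y_0,w)$. Set

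$$
q_G(z)=\sum_{ij\in E}z_iz_j,\qquad \Delta_G=\sum_{ij\in E}\partial_{w_i}\partial_{w_j}.
$$

Let $\kappa_n(G)$ be the $n$-th cumulant of $q_G$ under $\mathcal R$. The moments of $q_G$ are integers, and hence $\kappa_n(G)$ is an integer of polynomial bit length.

Fix a constant $K$, to be chosen depending on $f$. For parameters $c$ and $\theta=(\theta_0,\dots,\theta_K)$, define the moment functional

$$
\mathcal Y_G\,g=\big[\big(1+c\,\partial_0^2+\Theta(\partial_0)\Delta_G\big)g\big](0),\qquad \Theta(\partial_0)=\sum_{k=0}^K\theta_k\partial_0^k,\tag{6}
$$

where $\partial_0=\partial/\partial y_0$. We assign the *weight* $2$ to $c$ and the weight $k+2$ to $\theta_k$. By (P), $V_D(\mathcal R,\mathcal Y_G)$ is a polynomial in $(c,\theta)$ whose monomials all have weight $D$.

**Lemma 3.3.** For rational $c$ and $\theta$, the number $V_D(\mathcal R,\mathcal Y_G)$ is accessible.

*Proof.* Replace each derivative in (6) with a forward difference quotient with step $\epsilon\in\mathbb N$. The resulting functional is a rational signed combination of the Dirac measures at $0$, $\epsilon e_0$ and $2\epsilon e_0$ and of the uniform distributions on the lists

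$$
\big(\epsilon(ke_0+k'e_i+k''e_j)\big)_{ij\in E},\qquad 0\le k\le K,\quad k',k''\in\{0,1\},
$$

where the edges are oriented arbitrarily. The number of terms is bounded, so Lemma 3.2 applies. The moments of order $j$ are polynomials of degree at most $j$ in $\epsilon$, and at $\epsilon=0$ they equal those of $\mathcal Y_G$. By (P), we may extrapolate to $\epsilon=0$. ∎

We now define some power series that depend only on $f$. Let $b$ be the unique series with $b(0)=0$ and

$$
H(\tau+b(\tau))+H(-\tau+b(\tau))=0 .
$$

It is even and satisfies $b''(0)=-\gamma$, where $\gamma=a_2/a_1$. Put $u(\tau)=\tau+b(\tau)$ and

$$
A_c(s)=H(s)+c\big(H''(s)-\gamma H'(s)\big),\qquad B_k(s)=\partial_\tau^kH''(u(\tau)+s)\big|_{\tau=0}.\tag{7}
$$

Note that $A_c(0)=0$ and $A_c'(0)=a_1+O(c)$. For $n\ge2$ we may thus define

$$
\Gamma_n(c,\theta)=[s^{n-2}]\ \Big(\sum_{k=0}^K\theta_kB_k(s)\Big)^{n}\Big(\frac{s}{A_c(s)}\Big)^{n-1}.\tag{8}
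$$

This is a power series in $c$ and a homogeneous polynomial of degree $n$ in $\theta$. Let $mG$ denote the disjoint union of $m$ copies of $G$.

**Proposition 3.4 (Cumulant formula).** Let $M$ be a monomial in $(c,\theta)$ with even weight $D$ and with degree $n\ge2$ in $\theta$. Then $V_D(\mathcal R,\mathcal Y_{mG})$ is a polynomial of degree at most $D$ in $m$, and

$$
[m\,M]\ V_D(\mathcal R,\mathcal Y_{mG})=\frac{(-1)^{n-1}}{n(n-1)}\,\kappa_n(G)\cdot[M]\Gamma_n .
$$

*Proof.* **Step 1 (Reduction to the Hamiltonian).** Let $v$ solve (4) for $(\mathcal R,\mathcal Y_G)$, normalized by $\beta(0)=0$. The data are invariant under $(z,w)\mapsto(-z,-w)$, and by uniqueness so is $v$. Hence $\beta$ is even in $w$, and $\nabla_w\beta(y_0,0)=0$. Set

$$
\beta_0(y_0)=\beta(y_0,0),\qquad\beta_1(y_0)=\Delta_G\beta(y_0,0),\qquad v^\circ=t\xi_0y_0+\alpha+\beta_0(y_0).
$$

Writing $q=q_G(z)$, the chain rule shows for every power series $\varphi$ that

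$$
\begin{aligned}
S\varphi&:=\Delta_G\,\varphi(v)\big|_{w=0}=t^2q\,\varphi''(v^\circ)+\beta_1\varphi'(v^\circ),\\
T\varphi&:=\mathcal Y_G\,\varphi(v)=\big[(1+c\,\partial_0^2)\varphi(v^\circ)+\Theta(\partial_0)S\varphi\big]_{y_0=0}.
\end{aligned}
$$

With $\mathbb E$ denoting the expectation under $\mathcal R$, system (4) implies that

$$
TH=0,\qquad\mathbb E[H(v^\circ)]=0,\qquad\mathbb E[SH]=0,\tag{9}
$$

and we have $\sum_DV_Dt^D=\mathbb E[Th]$.

The equations (9) determine $\beta_1$, $\beta_0$ and $\alpha$ recursively. To see this, suppose that their coefficients of order less than $j$ in $t$ are known. The third equation then yields $[t^j]\beta_1$. The second equation, minus its value at $y_0=0$, yields $[t^j]\beta_0$. Finally, the first equation yields $[t^j]\alpha$. Each step requires only a division by $a_1$.

The recursion shows that $\alpha$ depends on $\xi\in\{-1,1\}^d$ only through $\xi_0$ and $q$, and that the graph enters only through the moments of $q$. From now on we treat $q$ as an indeterminate.

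**Step 2 (Differentiation in $m$).** For the graph $mG$, the expectation becomes the functional $\mathbb E_m$ that averages over $\xi_0=\pm1$ and satisfies

$$
\mathbb E_m[e^{sq}]=\exp\Big(m\sum_{n\ge1}\kappa_n(G)s^n/n!\Big).
$$

Thus, $\mathbb E_m[q^j]$ is a polynomial of degree at most $j$ in $m$. All coefficients produced by the recursion are therefore polynomials in $m$. As $q$ occurs only through $t^2q$, the degree of $V_D$ in $m$ is at most $D/2$.

The functional $\mathbb E_0$ sets $q=0$ and averages over $\xi_0$. We claim that $\beta_0(y_0)=b(ty_0)$ and $\beta_1=0$ at $m=0$. For these choices we have $v^\circ=u(t\xi_0y_0)+\alpha$ because $b$ is even. The first equation in (9) then reads

$$
A(\alpha)+qB(\alpha)=0,\qquad\text{where } A=A_{ct^2}\ \text{ and }\ B=\sum_{k}\theta_k\,\xi_0^k\,t^{k+2}B_k.\tag{10}
$$

Its solution $\alpha$ vanishes at $q=0$. Hence the second equation in (9) holds by the definition of $b$, and the third one holds trivially. The claim follows by uniqueness.

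Let a dot denote the derivative in $m$ at $m=0$. As $h'=H$, we have

$$
(Th)^{\boldsymbol\cdot}=\dot\alpha\,TH+\Big[(1+c\,\partial_0^2)\big(\dot\beta_0H(v^\circ)\big)+\Theta(\partial_0)\big(\dot\beta_0\,SH+\dot\beta_1H(v^\circ)\big)\Big]_{y_0=0}.
$$

The series $\dot\beta_0$ and $\dot\beta_1$ do not depend on $(\xi_0,q)$, and thus $\mathbb E_0$ annihilates this expression by (9). Only the derivative of $\mathbb E_m$ remains, and it maps $q^n$ to $\kappa_n(G)$. Writing $\Psi$ for $Th$ at $m=0$, we conclude that

$$
[m]\sum_DV_Dt^D=\frac12\sum_{\xi_0=\pm1}\ \sum_{n\ge1}\kappa_n(G)\,[q^n]\Psi .\tag{11}
$$

**Step 3 (Lagrange inversion).** We have $\Psi=\tilde A(\alpha)+q\tilde B(\alpha)$, where $\tilde A$ and $\tilde B$ are obtained from $A$ and $B$ by replacing $H$ with $h$ in (7), while keeping $\gamma$ and $u$ fixed. As $\tilde A'=A$ and $\tilde B'=B$, equation (10) gives $\mathrm d\Psi/\mathrm dq=\tilde B(\alpha)$.

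Equation (10) can be written as $\alpha=q\,\phi(\alpha)$ with $\phi(s)=-sB(s)/A(s)$. The Lagrange inversion formula states that $[q^k]g(\alpha)=k^{-1}[s^{k-1}]g'(s)\phi(s)^k$ for $k\ge1$. For $n\ge2$ it yields

$$
[q^n]\Psi=\frac1n[q^{n-1}]\tilde B(\alpha)=\frac{(-1)^{n-1}}{n(n-1)}\,\Gamma_n\Big(ct^2,\big(\theta_k\xi_0^kt^{k+2}\big)_{k}\Big).
$$

The $n$-th summand in (11) is homogeneous of degree $n$ in $\theta$, also for $n=1$. Averaging over $\xi_0$ retains exactly the monomials of even weight. Comparing coefficients completes the proof. ∎

### 3.4. Non-Quadratic Generators

If $f$ is quadratic near $1$, then all $B_k$ vanish, and Proposition 3.4 reveals nothing. We now prove that this is the only obstruction. A quantitative statement is needed, because the Taylor coefficients of an analytic function may vanish often or decay arbitrarily fast.

**Proposition 3.5 (Non-degeneracy).** If $a_k\neq0$ for some $k\ge2$, then there are $K\in\mathbb N$, an even $Q\in\mathbb N$ and $C>1$ with the following property. For every $n>2$ with $n\equiv2\pmod Q$, there is a monomial $M$ of even weight and of degree at most $n$ in $c$ such that $|[M]\Gamma_n|\ge C^{-n}$.

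*Proof.* We begin with a sufficient condition. Let $U_0=\sum_k\theta^0_kB_k$ and $U_1=\sum_k\theta^1_kB_k$ be fixed real combinations, each of which involves indices of a single parity. Suppose that

$$
U_0(0)=0,\qquad U_0'(0)\ne0,\qquad U_1(0)\neq0.\tag{12}
$$

By (8), we then have

$$
[\epsilon^{n-2}]\,\Gamma_n(0,\theta^1+\epsilon\theta^0)=\binom n2U_1(0)^2\,U_0'(0)^{n-2}a_1^{1-n}.
$$

The left hand side is a linear combination of coefficients of $\Gamma_n$ with multipliers of total absolute value at most $(\|\theta^0\|_1+\|\theta^1\|_1)^n$. If $n$ is even, then only monomials of even weight contribute. Thus, (12) implies the claim with $Q=2$.

We now distinguish four cases.

**Case I ($a_2=0$).** Let $k\ge3$ be the smallest index above $1$ with $a_k\ne0$. As $u(\tau)=\tau+O(\tau^2)$, the series $H''(u(\tau))$ and $H'''(u(\tau))$ start with $a_k\tau^{k-2}/(k-2)!$ and $a_k\tau^{k-3}/(k-3)!$, respectively. Hence $U_0=B_{k-3}$ and $U_1=B_{k-2}$ satisfy (12).

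In the remaining cases we have $a_2\neq0$, and thus $\gamma\ne0$. As $H''-\gamma H'$ vanishes at $0$, we can write

$$
H''-\gamma H'=\zeta H+A_*,\qquad\text{where }\zeta\in\mathbb R\text{ and }A_*(s)=O(s^2).
$$

**Case II ($A_*\not\equiv0$).** Write $A_*(s)=a_*s^{l+1}+\cdots$ with $a_*\neq0$ and $l\ge1$. Set $Q=2l$ and $j_*=(n-2)/l$. Let $g(c)=\sum_jg_jc^j$ be the coefficient of $\theta_0^n$ in $\Gamma_n$, and recall that $B_0=H''$. For $c=\epsilon/(1-\zeta\epsilon)$ we have $A_c=(H+\epsilon A_*)/(1-\zeta\epsilon)$, and therefore

$$
(1-\zeta\epsilon)^{1-n}\,g\Big(\frac{\epsilon}{1-\zeta\epsilon}\Big)=[s^{n-2}]\,(H'')^n\Big(\frac sH\Big)^{n-1}\Big(1+\epsilon\frac{A_*}{H}\Big)^{1-n}.
$$

The series $(A_*/H)^{j_*}$ starts at order $s^{n-2}$. Comparing the coefficients of $\epsilon^{j_*}$ thus gives

$$
\sum_{j=0}^{j_*}\binom{n-2+j_*}{j_*-j}\zeta^{j_*-j}g_j=\binom{1-n}{j_*}a_2^n\,a_1^{1-n}\Big(\frac{a_*}{a_1}\Big)^{j_*}.
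$$

The binomial coefficient on the right is a nonzero integer. The multipliers on the left have total absolute value at most $(1+|\zeta|)^{2n}$. Hence $|g_j|\ge C^{-n}$ for some $j\le j_*$ and a constant $C$, and we may take $M=c^j\theta_0^n$.

**Case III ($A_*\equiv0$ and $\zeta=0$).** This case contains the entropic generator. We have $H''=\gamma H'$ and $H'=a_1+\gamma H$. Substituting $p=H(s)$ in the residue below, we find

$$
[\theta_0^n]\Gamma_n=\operatorname*{Res}_{s=0}\frac{(\gamma H')^n}{H^{n-1}}=\gamma^n[p^{n-2}](a_1+\gamma p)^{n-1}=(n-1)\,a_1\gamma^{2n-2}.
$$

The claim follows with $Q=2$ and $M=\theta_0^n$.

**Case IV ($A_*\equiv0$ and $\zeta\ne0$).** We have $H''=\gamma H'+\zeta H$. The series $\Phi=H'\circ H^{-1}$ thus satisfies $\Phi(p)\Phi'(p)=\gamma\Phi(p)+\zeta p$ and $\Phi(0)=a_1$, which implies that

$$
\Phi(p)=a_1+\gamma p+\frac{\zeta}{2a_1}p^2-\frac{\gamma\zeta}{3a_1^2}p^3+O(p^4).
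$$

By the definition of $b$, the series $p(\tau)=H(u(\tau))=a_1\tau+\cdots$ is odd. The odd part of $H''(u(\tau))=\gamma\Phi(p(\tau))+\zeta p(\tau)$ therefore equals

$$
(\gamma^2+\zeta)\,p(\tau)-\frac{\gamma^2\zeta}{3a_1^2}\,p(\tau)^3+O(\tau^5).
$$

As $\gamma\zeta\ne0$, this series and $p(\tau)$ are linearly independent modulo $\tau^5$. Hence some functional $(\theta^0_1\partial_\tau+\theta^0_3\partial_\tau^3)|_{\tau=0}$ maps $H''(u(\tau))$ to $0$ and $p(\tau)$ to $1$.

Set $U_0=\theta_1^0B_1+\theta_3^0B_3$, so that $U_0(0)=0$. The differential equation for $H$ gives $H'''=(\gamma+\zeta/\gamma)H''-(\zeta^2/\gamma)H$, and thus $U_0'(0)=-\zeta^2/\gamma\neq0$. Condition (12) now holds with $U_1=B_0$, because $B_0(0)=a_2\neq0$. ∎

*Proof of Theorem 2.2 (ii).* Take $K$, $Q$ and $C$ from Proposition 3.5, and let $n>2$ satisfy $n\equiv2\pmod Q$. There are polynomially many monomials $M$ of even weight with degree $n$ in $\theta$ and degree at most $n$ in $c$. Each has weight $O(n)$. Set

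$$
\gamma_M=\frac{(-1)^{n-1}}{n(n-1)}\,[M]\Gamma_n .
$$

By Lemma 3.3, Proposition 3.4 and interpolation in the $K+3$ variables $(m,c,\theta)$, the product $\gamma_M\kappa_n(G)$ is accessible for every $G$.

If $G$ is a single edge, then $\kappa_n(G)=n!\,[t^n]\log\cosh t$. As $n$ is even, this is a tangent number up to sign, and so it is a nonzero integer that can be computed in polynomial time. Hence all $\gamma_M$ are accessible. By Proposition 3.5, we can find an $M$ with $|\gamma_M|\ge C^{-n}/(2n^2)$.

Dividing by this $\gamma_M$ and rounding to the nearest integer yields $\kappa_n(G)$ exactly for any given $G$. This task is #P-hard by Lemma A.1. The reduction uses only finitely many integer constants that depend on $f$, $r$, $\lambda$ and the prescribed neighborhood. In particular, $f$ need not be computable. ∎

The proof also shows that assertion (ii) holds when $\mu$ is uniform on $\{0,1\}^d$, which is the setting of Taşkesen et al. (2022). Indeed, Lemmas 2.4 and 3.1 remain valid with $\mathcal R$ in place of $\sigma_d$, and Step 2 in the proof of Lemma 3.2 can be skipped.

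## 4. Problems with Few Atoms

The reduction of Section 3 uses a growing number of atoms. We now examine the two most common regularizers when $N$ is bounded.

### 4.1. The $\chi^2$-Divergence

**Theorem 4.1 (Sharp threshold).** Let $f(s)=(s-1)^2$.

(i) If $\varrho\le2$, then $W_{f,\lambda}(\mu,\nu)=C(\nu)-\operatorname{var}(\nu)/(12\lambda)$ for any number of atoms.

(ii) For every $r>2$, problem $\mathrm{OT}(f,r)$ is #P-hard, even if $\lambda=1$ and $\nu$ is uniform on two points.

The proof uses the following result of Hanasusanto et al. (2016, Lemma 1), which builds on Dyer and Frieze (1988). Given a positive rational vector $w$ and a rational $k\ge0$, it is #P-hard to compute the volume of $\{x\in[0,1]^d:w^\top x\le k\}$ to within an absolute error smaller than

$$
\Big(2\,d!\,(\|w\|_1+2)^d(d+1)^{d+1}\prod_iw_i\Big)^{-1}.
$$

This tolerance has polynomial bit length.

*Proof of Theorem 4.1.* Identity (3) holds on $[-2,2]$ with $H(v)=v/2$. The proof of Theorem 2.2 (i) thus applies with $r_f=2$, which yields assertion (i).

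As for assertion (ii), let $\nu=\frac12(\delta_y+\delta_{-y})$ and $\lambda=1$, so that $\varrho=\|y\|_1$. A coupling has density $1\pm p(\xi)$ at $\pm y$, where $|p|\le1$ and $\mathbb E[p]=0$. Its objective value in (2) is $\mathbb E[p\,\xi^\top y-p^2]$. The pointwise maximizer is the projection of $\xi^\top y/2$ onto $[-1,1]$, which is odd in $\xi$ and therefore feasible. Hence

$$
V(\nu)=\frac{\|y\|^2}{12}-\frac12\,\mathbb E\big[(\xi^\top y-2)_+^2\big].\tag{13}
$$

Consider a knapsack instance, where we may assume that $0\le k\le\|w\|_1$. Fix a positive rational $\eta\le\min\{1/2,(r-2)/3\}$, and set $\epsilon=\eta/\|w\|_1$. In dimension $d+1$, choose $y=(2+s,\epsilon w)$ with $|s|\le2\eta$, so that $\varrho\le r$. Write $\xi=(\xi_0,z)$ and $Z=\epsilon w^\top z$, and note that $|Z|\le\eta$. Integrating over $\xi_0$ gives

$$
6(2+s)\,\mathbb E\big[(\xi^\top y-2)_+^2\big]=\mathbb E\big[(Z+s)_+^3\big]=:g(s).
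$$

By (2) and (13), an oracle for $\mathrm{OT}(f,r)$ thus evaluates $g$ on $[-2\eta,2\eta]$ to any precision.

As $Z$ is symmetric, we have $g'''(s)=6\,\mathbb P[Z\le s]$. At $s=\epsilon(2k-\|w\|_1)\in[-\eta,\eta]$, this is six times the knapsack volume. The density of $Z$ is at most $1/(2\epsilon w_1)$, so $g'''$ is $3/(\epsilon w_1)$-Lipschitz. A third difference quotient with an exponentially small step therefore yields the volume to the required accuracy. ∎

### 4.2. The Relative Entropy

**Proposition 4.2 (Bounded number of atoms).** Let $f(s)=s\log s$, and fix $N$. Then $W_{f,\lambda}(\mu,\nu)$ can be computed deterministically to within $2^{-L}$ in time polynomial in the input size, $L$ and $\varrho$.

*Proof.* By (2), it suffices to compute $V(\nu)$ when $\|y_i\|_1\le\bar\varrho$ for all $i$, where $\bar\varrho=\lceil\varrho\rceil+1$. Let $Y$ be the matrix with rows $y_i^\top$, and set $\Lambda(u)=\log\sum_i\nu_ie^{u_i}$. The dual representation of Taşkesen et al. (2023, Proposition 3.4) reads

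$$
V(\nu)=\min_{\phi\in\mathbb R^N}\ \mathbb E_{\xi\sim\sigma_d}\big[\Lambda(\phi+Y\xi)\big]-\sum_i\nu_i\phi_i .
$$

The objective is invariant under adding a constant to $\phi$, and it is coercive modulo constants. A minimizer thus exists, and it satisfies $\mathbb E[\exp(\phi_i+\xi^\top y_i-\Lambda(\phi+Y\xi))]=1$ for all $i$. This implies that $|\phi_i-\phi_j|\le2\bar\varrho$. We may therefore restrict $\phi$ to $[-2\bar\varrho,2\bar\varrho]^N$, in which case $\phi+Y\xi\in[-3\bar\varrho,3\bar\varrho]^N$.

If $|\operatorname{Im}u_i|\le1$ for all $i$, then all summands $\nu_ie^{u_i}$ have arguments in $[-1,1]$. Hence $\Lambda$ is holomorphic on this tube, with $|\Lambda(u)|\le\|\operatorname{Re}u\|_\infty+2$. The tube contains the product of the Bernstein ellipses with parameter $1+1/(3\bar\varrho)$ around $[-3\bar\varrho,3\bar\varrho]$. Applying Trefethen (2013, Theorem 8.2) in each coordinate shows that Chebyshev interpolation of degree $O(\bar\varrho(L+\log\bar\varrho))$ approximates $\Lambda$ on the box to within $2^{-L-2}$. As $N$ is fixed, we can compute the interpolant and round it to a rational polynomial, with an additional error of $2^{-L-2}$, in polynomial time.

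The moments of $Y\xi$ are determined by the Taylor coefficients of

$$
\prod_{j=1}^d\frac{\sinh\,(Y^\top s)_j}{(Y^\top s)_j},\qquad s\in\mathbb R^N .
$$

These can be computed exactly by multiplying truncated power series in $N$ variables. We thus obtain a rational polynomial in $\phi$ that approximates the objective uniformly to within $2^{-L-1}$.

Systems of polynomial inequalities in a fixed number of variables can be decided in time polynomial in their degrees and bit lengths (Renegar, 1992). Bisection on the objective value therefore yields the minimum of this polynomial over $[-2\bar\varrho,2\bar\varrho]^N$ to within $2^{-L-1}$. ∎

The table below summarizes the complexity of $\mathrm{OT}(f,r)$ for the two regularizers.

| Regularizer | $N\ge2$ fixed | $N$ part of the input |
|---|---|---|
| Relative entropy | polynomial time for every $r$ | #P-hard for every $r>0$ |
| $\chi^2$-divergence, $r\le2$ | closed form | closed form |
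| $\chi^2$-divergence, $r>2$ | #P-hard already for $N=2$ | #P-hard |

## Appendix A. Hardness of Computing Cumulants

Proposition 3.5 provides cumulants only along an arithmetic progression of orders. The following lemma shows that this suffices.

**Lemma A.1.** Fix $Q\in\mathbb N$. Given a loopless multigraph $G$ and an integer $n>2$ in unary with $n\equiv2\pmod Q$, it is #P-hard to compute $\kappa_n(G)$.

*Proof.* We reduce from counting the maximum cuts of a graph, which is #P-hard (Jerrum and Sinclair, 1993). Let $G$ be a graph with edge set $E\neq\emptyset$, and let $n\ge|E|+2$ be the smallest admissible order. For $ij\in E$, set

$$
Z(t)=\mathbb E\big[e^{tq_G}\big],\qquad C_{ij}(t)=\mathbb E\big[z_iz_je^{tq_G}\big]/Z(t).
$$

Fix $1\le k<|E|$ and put $l=n-k$. Let $G_\omega$ be obtained from $G$ by joining $i$ and $j$ with a new path of length $l$, each edge of which has multiplicity $\omega\in\mathbb N$. Averaging over the inner vertices of the path gives

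$$
\log\mathbb E\big[e^{tq_{G_\omega}}\big]=\log Z(t)+l\log\cosh(\omega t)+\log\big(1+\tanh^l(\omega t)\,C_{ij}(t)\big).
$$

The first term does not depend on $\omega$, and the second one contains only powers of $\omega t$. The coefficient of $\omega^lt^n$ therefore equals $[t^k]C_{ij}$. As $\kappa_n(G_\omega)$ is a polynomial of degree at most $n$ in $\omega$, we recover this coefficient from the values at $\omega=1,\dots,n+1$.

Since $(\log Z)'=\sum_{ij\in E}C_{ij}$ and $\kappa_1(G)=0$, we obtain all cumulants of $q_G$ up to order $|E|$, and hence all its moments up to that order. Finally, $q_G(z)$ equals $|E|$ minus twice the size of the cut defined by $z$, so it takes values in a known set of $|E|+1$ numbers. Solving a Vandermonde system yields its distribution, and thus the number of maximum cuts. ∎
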